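# Sharp Minimax Bounds for Transfer Learning under Arbitrary Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating a target regression parameter with the help of a source whose parameter lies within a known distance of it. Zhang, Blanchet, Ghosh and Squillante determined the minimax risk up to the factor $16\sqrt e\approx 26.4$, provided the two designs, the loss and the distance can be diagonalized together. We remove this condition and replace the factor by the Ibragimov–Hasminskii constant $\mu^*\le 1.25$, which is best possible. We also show that the upper bound, which is the trace of an explicit matrix, exceeds the minimax risk by at most five times the largest eigenvalue of that matrix. Two general facts about Gaussian estimation over ellipsoids follow. The constant of Donoho, Liu and MacGibbon requires no commutativity, and the remainder in Pinsker's theorem is at most five times the noise variance. Finally, we give lower bounds for generalized linear models with multiple sources.

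## 1 INTRODUCTION

When observations from a target population are expensive, it is common to supplement them with observations from a related source. Doing so lowers the variance and introduces a bias. The best compromise depends on the directions in which each dataset is informative, the directions in which the populations may differ, and the directions that matter for the loss. These need not be aligned. For instance, predictions may be required at covariates that resemble neither design.

Zhang et al. (2022) analyze the aligned case for linear regression. They construct a coordinate-wise interpolation estimator with worst-case risk $B$, and their main result is that the minimax risk $R$ satisfies $e^{-1/2}B/16\le R\le B$. The aim of this paper is to determine how close $R$ is to $B$, with no alignment condition. With $B$ denoting the smallest worst-case risk of an affine estimator, our contributions are as follows.

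(*i*) For arbitrary designs, quadratic loss and ellipsoidal uncertainty set, we prove $R\ge B/\mu^*\ge 0.8B$. No smaller constant can replace $\mu^*$.

(*ii*) In the same generality we prove $R\ge B-5\beta$, where $\beta$ is the contribution of the single most expensive direction. In the setting of Zhang et al. (2022), this determines $R$ to within five times the target noise variance, whatever the dimension, spectrum and distance.

(*iii*) We extend the lower bound in (*ii*) to generalized linear models (GLMs). For $M$ Gaussian sources, we show that the largest possible ratio of the corresponding upper bound to $R$ lies between $(1-o(1))\log M$ and $(2+o(1))\log M$.

Donoho, Liu and MacGibbon (1990) obtain the constant $\mu^*$ for ellipsoids when the noise, loss and constraint are diagonal in one basis. Donoho (1994) obtains it for losses of rank one. Lei, Hu and Lee (2021) apply these results to distribution shift, and accordingly their factor $1.25$ requires commuting second-moment matrices or a rank-one loss. Our result covers all the remaining ellipsoidal cases.

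Without such structure, Juditsky and Nemirovski (2018) prove that linear estimators are optimal up to a logarithmic factor. Pathak, Wainwright and Xiao (2024) prove a factor of $4$ for a general ellipsoid, which is the best constant known to us. Liu et al. (2025) obtain a constant factor under covariate shift from the van Trees inequality. The last two papers allow random designs, which we do not treat. For fixed designs, (*i*) replaces $4$ by the optimal constant.

Pinsker (1980) shows that linear estimators are asymptotically minimax over diagonal ellipsoids. Allard (2025, Theorem 5) bounds the remainder. For Sobolev ellipsoids with noise level $\sigma$ and linear minimax risk $R_L$, his bound has order $\sigma\sqrt{R_L\log(1/\sigma)}$, where $R_L/\sigma^2\to\infty$. Our bound is $5\sigma^2$ for every compact ellipsoid.

For multiple sources with isotropic noise and Euclidean distances, Chakraborty and Maity (2026) find the minimax rate up to constants. Contribution (*iii*) concerns unrelated designs, where a logarithmic gap appears.

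Our approach starts from the least favorable Gaussian prior for the source–target difference. Its first-order optimality condition expresses the loss in terms of the constraint matrix. After a Cauchy–Schwarz step, only the constraint matrix has to be diagonalized, and this is what removes commutativity. For (*i*) we then use a product of scalar least favorable priors. For (*ii*) we normalize a Gaussian vector radially and integrate by parts along the level sets of the constraint.

Section 2 treats linear regression models (LRMs), and Section 3 treats GLMs and multiple sources. Complete proofs are in the supplement.

## 2 LINEAR REGRESSION MODELS

Section 2.1 sets up the problem and states the minimax bounds. Section 2.2 compares the resulting estimator with coordinate-wise interpolation.

### 2.1 Mathematical Framework

We observe independent vectors
$$
\mathbf Y\sim\mathcal N(\mathbf X\theta_S,\sigma_S^2I),\qquad \mathbf V\sim\mathcal N(\mathbf W\theta_T,\sigma_T^2I),
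$$
with fixed designs, known positive variances, and $\theta_S,\theta_T\in\mathbb R^d$. Put
$$
F_S=\frac{\mathbf X^\top\mathbf X}{\sigma_S^2},\quad F_T=\frac{\mathbf W^\top\mathbf W}{\sigma_T^2},\quad F=F_S+F_T,\quad s_S=\frac{\mathbf X^\top\mathbf Y}{\sigma_S^2},\quad s_T=\frac{\mathbf W^\top\mathbf V}{\sigma_T^2}.
$$
Writing $\|x\|_A^2=x^\top Ax$, the minimax risk is
$$
R=\inf_{\widehat\theta}\ \sup_{\|\theta_S-\theta_T\|_O\le U}\mathbb E\|\widehat\theta-\theta_T\|_A^2 .
$$

**Assumption 2.1.** $F\succ0$, $O\succ0$, $A\succeq0$ and $U>0$.

This assumption is in force throughout. Either design may be singular. Zhang et al. (2022) take $A=O=\mathbf W^\top\mathbf W\succ0$, and allow other $O$ only under a commutation condition.

#### 2.1.1 Derivation of the Upper Bound

For $Q\succeq0$, we discount the source as if $\theta_S-\theta_T$ were random with covariance $Q$:
$$
\Sigma(Q)=\big(F_T+(I+F_SQ)^{-1}F_S\big)^{-1},\qquad
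\widehat\theta_Q=\Sigma(Q)\big(s_T+(I+F_SQ)^{-1}s_S\big).\tag{1}
$$
Let $Q^\star$ be any solution of the concave maximization problem
$$
B=\max\{\operatorname{tr}(A\Sigma(Q)):\ Q\succeq0,\ \operatorname{tr}(OQ)\le U^2\}.\tag{2}
$$

**Theorem 2.1.** *The worst-case risk of $\widehat\theta_{Q^\star}$ is $B$, and no affine estimator has a smaller one.*

This is a form of the classical duality between minimax and Bayes linear estimation (Pilz, 1986; Juditsky and Nemirovski, 2018). We prove it for completeness.

#### 2.1.2 Derivation of the Lower Bounds

Let $r_N(\tau)$ be the minimax squared-error risk for estimating $x\in[-\tau,\tau]$ from one $\mathcal N(x,1)$ observation. Its linear counterpart is $r_L(\tau)=\tau^2/(1+\tau^2)$. The Ibragimov–Hasminskii constant is
$$
\mu^*=\sup_{\tau>0}r_L(\tau)/r_N(\tau).
$$
We use two known facts about this scalar problem (see Donoho, Liu and MacGibbon, 1990). First, $r_N(\tau)$ is the Bayes risk of some prior on $[-\tau,\tau]$. Second, $1<\mu^*\le1.25$.

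Define
$$
B_0=\operatorname{tr}(AF^{-1}),\qquad \beta=\lambda_{\max}\big(A(\Sigma(Q^\star)-F^{-1})\big).
$$
Here $B_0$ is the minimax risk when $\theta_S=\theta_T$ is known to hold. The excess $B-B_0$ is a sum of $d$ nonnegative eigenvalues, of which $\beta$ is the largest. Our two main results are the following.

**Theorem 2.2.** *Under Assumption 2.1,*
$$
R\ \ge\ B_0+\frac{B-B_0}{\mu^*}\ \ge\ \frac{B}{\mu^*}\ \ge\ 0.8\,B .
$$

*Sketch of Proof*: Write $Q^\star=EE^\top$ and $\theta_S-\theta_T=Ez$. The problem reduces to estimating $z$ with some information matrix $G$, under the constraint $\|z\|_\rho^2\le\operatorname{tr}\rho$ with $\rho$ diagonal. Optimality of $Q^\star$ forces the loss matrix to be $(I+G)\rho(I+G)$. We give the $z_k$ independent least favorable priors and correlate the estimation error with the residuals $z_k-\mathbb E[z_k\mid\text{data},z_{-k}]$. These residuals are dependent, but only their variances enter the bound, and each variance is a scalar Bayes risk. $\square$

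**Theorem 2.3.** *Under Assumption 2.1,*
$$
R\ \ge\ B-5\beta .
$$

*Sketch of Proof*: We divide a Gaussian vector by its $\rho$-norm, after appending two auxiliary coordinates to control an inverse moment. We then apply a van Trees inequality with vector fields tangent to the level sets of that norm. Only one direction is discarded at each point, which costs at most $\beta$. Gaussian integration by parts bounds the remaining terms by a further $4\beta$. $\square$

**Proposition 2.1.** *In every dimension, and even when $A=O=\mathbf W^\top\mathbf W$, the first inequality of Theorem 2.2 fails for any constant smaller than $\mu^*$, and Theorem 2.3 fails if $5$ is replaced by a number below $1-1/\mu^*$. The supremum of $B/R$ over all instances with $A\ne0$ is exactly $\mu^*$.*

Thus the remainder in Theorem 2.3 has the correct worst-case order. We do not claim that the number $5$ is optimal.

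We now specialize to the setting of Zhang et al. (2022). Let $\lambda_i>0$ be the generalized eigenvalues of $(\mathbf X^\top\mathbf X,\mathbf W^\top\mathbf W)$, and let
$$
b_i=\Big(\frac1{\sigma_T^2}+\frac1{\alpha_i^\star U^2+\sigma_S^2/\lambda_i}\Big)^{-1}\le\sigma_T^2 ,
$$
where $\alpha^\star$ maximizes $\sum_ib_i$ over the probability simplex. Their upper bound is $\sum_ib_i$.

**Corollary 2.1.** *If $A=O=\mathbf W^\top\mathbf W$, then*
$$
\max\Big\{\frac1{\mu^*}\sum_{i=1}^d b_i,\ \ \sum_{i=1}^d b_i-5\max_ib_i\Big\}\ \le\ R\ \le\ \sum_{i=1}^d b_i .
$$

In this aligned case, the first lower bound could also be derived from Lemma A.1 and Donoho, Liu and MacGibbon (1990). To our knowledge the second is new even here.

Both theorems also apply outside transfer learning.

**Corollary 2.2.** *Let $x$ be estimated from one $\mathcal N(x,\Omega)$ observation, with $\Omega\succ0$, under the constraint $\|x\|_O\le U$ and the loss $\|\widehat x-x\|_K^2$, $K\succeq0$. The minimax risk $R_N$ and the linear minimax risk $R_L$ satisfy*
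$$
R_L\le\mu^*R_N,\qquad R_L-R_N\le5\lambda_{\max}(K\Omega).
$$
*In particular, in the Gaussian sequence model with noise variance $\sigma^2$ and squared $\ell_2$ loss, $R_L-R_N\le5\sigma^2$ for every compact ellipsoid in $\ell_2$.*

### 2.2 Comparison with Basic Approaches

The estimators of Zhang et al. (2022) average the two least squares estimates coordinate by coordinate in the generalized eigenbasis. This class includes the source-only, target-only and pooled estimators. Without alignment, the whole class can lose a factor of order $d$.

**Proposition 2.2.** *For every $d$ there is an instance with $A=\mathbf W^\top\mathbf W$ in which $B\le2$, while every coordinate-wise interpolation estimator has worst-case risk at least $d/2$.*

## 3 GENERALIZED LINEAR MODEL

We now allow $M$ sources, and index the domains by $m\in\{T,1,\dots,M\}$. All responses are independent. In domain $m$, the response at a row $x^\top$ of the design $\mathbf X_m$ has density
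$$
\exp\big\{(y\,x^\top\theta_m-\Psi_m(x^\top\theta_m))/\phi_m\big\}
$$
with respect to a base measure. We assume that $\Psi_m$ is finite on $\mathbb R$ and $\Psi_m''\le c_m$, and we put $F_m=(c_m/\phi_m)\mathbf X_m^\top\mathbf X_m$. For Gaussian LRMs we take $c_m=1$ and $\phi_m=\sigma_m^2$.

Let $R$ be the minimax risk under the constraints $\|\theta_m-\theta_T\|_{O_m}\le U_m$, where $O_m\succ0$ and $U_m>0$. Assume $F=F_T+\sum_{m=1}^MF_m\succ0$, and define
$$
H=F^{-1}[F_1\ \cdots\ F_M],\qquad J=\operatorname{diag}(F_1,\dots,F_M)-H^\top FH,
$$
$$
C(Q)=(I+QJ)^{-1}Q,\qquad \Sigma(Q)=F^{-1}+HC(Q)H^\top,\qquad B=\max_{Q\in\mathcal Q}\operatorname{tr}(A\Sigma(Q)).\tag{3}
$$
Here $\mathcal Q$ consists of the positive semidefinite $Md\times Md$ matrices whose diagonal blocks satisfy $\operatorname{tr}(O_mQ_{mm})\le U_m^2$. For $M=1$ these definitions agree with (1) and (2); see Section A.1. We define $Q^\star$, $B_0$ and $\beta$ as before.

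**Theorem 3.1.** *For these GLMs the following hold.*

1. *If $M=1$, then $R\ge B-5\beta$.*
2. *For all $Q_m\succeq0$ with $\operatorname{tr}(O_mQ_m)\le U_m^2$,*
$$
R\ge\pi^{-2}\operatorname{tr}\Big(A\Big(F_T+\sum_{m=1}^M(I+F_mQ_m)^{-1}F_m\Big)^{-1}\Big).
$$
3. *$R\ge B/\Gamma_M$, where*
$$
\Gamma_M=\inf_{0<\varepsilon<1}\frac{\big(2+\sqrt{2\log(M/\varepsilon)}\big)^2(1+2\sqrt\varepsilon)^2}{1-\varepsilon}=(2+o(1))\log M .
$$

*For Gaussian LRMs, $R\le B$ for every $M$.*

**Remark 3.1.** Take $A=O_m=\mathbf X_T^\top\mathbf X_T$ and $Q_m=(U_m^2/d)A^{-1}$ in part 2, and bound all generalized eigenvalues of each source by its largest one. This gives Theorem 3.1 of Zhang et al. (2022) with $\pi^{-2}$ in place of $e^{-1}/800$. Part 2 itself retains every eigenvalue. We do not prove upper bounds for non-Gaussian GLMs.

Logarithmic factors of the kind in part 3 are familiar for intersections of ellipsoids (Nemirovski, Roos and Terlaky, 1999; Juditsky and Nemirovski, 2018, 2020). The next result shows that, as $M\to\infty$, ours cannot be improved by more than a factor of two.

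**Proposition 3.1.** *As $M\to\infty$, there are Gaussian LRMs with $A=O_m=\mathbf X_T^\top\mathbf X_T$ and $B/R\ge(1-o(1))\log M$.*

---

# Supplementary Material

Section A.1 contains the reductions used throughout. The main results are proved in Sections A.3 and A.4.

## A Proofs and Related Results

### A.1 Preliminaries

We use the notation of Section 3, with $F_1=F_S$ when $M=1$. Let $\delta$ stack the differences $\delta_m=\theta_m-\theta_T$, and call $\delta$ *feasible* if it satisfies the constraints. Put
$$
\vartheta=\theta_T+H\delta,\qquad K=H^\top AH,\qquad \Phi(Q)=\operatorname{tr}(KC(Q)),
$$
so that $B=B_0+\Phi(Q^\star)$. Completing the square gives
$$
\|\theta_T\|_{F_T}^2+\sum_{m=1}^M\|\theta_T+\delta_m\|_{F_m}^2=\vartheta^\top F\vartheta+\delta^\top J\delta .\tag{4}
$$
In particular $J\succeq0$.

In the Gaussian case, let $s_m\sim\mathcal N(F_m\theta_m,F_m)$ be the sufficient statistic of domain $m$, defined as in Section 2.1, and let $s$ stack $s_1,\dots,s_M$. Define
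$$
\widehat\vartheta=F^{-1}\Big(s_T+\sum_{m=1}^Ms_m\Big),\qquad y=s-H^\top F\widehat\vartheta .
$$
The pair $(\widehat\vartheta,y)$ determines $(s_T,s)$ and is therefore sufficient. Since $\operatorname{Cov}(s,\widehat\vartheta)=H^\top$, its components are independent, with
$$
\widehat\vartheta\sim\mathcal N(\vartheta,F^{-1}),\qquad y\sim\mathcal N(J\delta,J).
$$
The following reduction is standard for problems with a bounded bias (compare Bickel, 1984; Armstrong, Kline and Sun, 2023).

**Lemma A.1.** *Consider Gaussian LRMs.*

*(a) The estimator $\widehat\vartheta-Hf(y)$ has risk $B_0+\mathbb E\|f(y)-\delta\|_K^2$.*

*(b) For every prior on feasible $\delta$, $\ R\ge B_0+\mathbb E\|\delta-\mathbb E[\delta\mid y]\|_K^2$.*

*Proof.* Part (a) follows from independence and $\theta_T=\vartheta-H\delta$. For (b), give $\vartheta$ an independent $\mathcal N(0,tI)$ prior. Then $\vartheta$ and $\delta$ are independent given the data, so the Bayes risk is
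$$
\operatorname{tr}\big(A(F+I/t)^{-1}\big)+\mathbb E\|\delta-\mathbb E[\delta\mid y]\|_K^2 .
$$
Let $t\to\infty$. $\square$

Define $\widehat\theta_Q=\widehat\vartheta-HC(Q)y$. For block-diagonal $Q=\operatorname{diag}(Q_1,\dots,Q_M)$ we have
$$
\Sigma(Q)=\Big(F_T+\sum_m(I+F_mQ_m)^{-1}F_m\Big)^{-1},\qquad
\widehat\theta_Q=\Sigma(Q)\Big(s_T+\sum_m(I+F_mQ_m)^{-1}s_m\Big),\tag{5}
$$
which recovers (1). To see this for $Q\succ0$, minimize over $(\theta_T,\delta)$ the sum of (4) and
$$
\delta^\top Q^{-1}\delta-2s_T^\top\theta_T-2\sum_ms_m^\top(\theta_T+\delta_m)=\delta^\top Q^{-1}\delta-2\widehat\vartheta^\top F\vartheta-2y^\top\delta .
$$
Working in the variables $(\vartheta,\delta)$ shows that the minimizing $\theta_T$ is $\widehat\theta_Q$, and that the $\theta_T$-block of the inverse matrix of the quadratic part is $F^{-1}+HC(Q)H^\top$. Eliminating the $\delta_m$ first gives (5) for the same two quantities. Singular $Q$ follows by continuity.

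The matrix $C(Q)$ is the error covariance of the best linear predictor of $\delta\sim\mathcal N(0,Q)$ from $y$. Hence
$$
\Phi(Q)=\min_T\operatorname{tr}\big(K[(I-TJ)Q(I-TJ)^\top+TJT^\top]\big),
$$
so $\Phi$ is concave and nondecreasing. Differentiation gives $dC=(I+QJ)^{-1}\,dQ\,(I+JQ)^{-1}$, and thus the gradient of $\Phi$ is
$$
N=(I+JQ)^{-1}K(I+QJ)^{-1}\succeq0 .
$$
Since $\mathcal Q$ is convex, the gradient at $Q^\star$ satisfies
$$
\operatorname{tr}(NQ')\le\operatorname{tr}(NQ^\star)\qquad\text{for all }Q'\in\mathcal Q.\tag{6}
$$

For any factorization $Q=EE^\top$, where $E$ has $r$ columns, put
$$
G=E^\top JE,\qquad L=HE(I+G)^{-1},\qquad\rho=L^\top AL .
$$
From $(I+QJ)^{-1}E=E(I+G)^{-1}$ we get $C(Q)=E(I+G)^{-1}E^\top$ and
$$
\rho=E^\top NE,\qquad E^\top KE=(I+G)\rho(I+G),\qquad\Phi(Q)=\operatorname{tr}(\rho(I+G)).\tag{7}
$$

**Lemma A.2.** *Let $M=1$ and $B>B_0$. There is a factorization $Q^\star=EE^\top$ such that:*

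*(a) $\rho=\operatorname{diag}(\rho_1,\dots,\rho_r)\succ0$;*

*(b) $Ez$ is feasible if and only if $\|z\|_\rho^2\le\operatorname{tr}\rho$;*

*(c) $\beta=\lambda_{\max}(\rho^{1/2}(I+G)\rho^{1/2})$.*

*Proof.* Since $B>B_0$, both $Q^\star$ and $N$ are nonzero. Let $\nu=\lambda_{\max}(O^{-1}N)>0$, so that $N\preceq\nu O$. The maximum of the left side of (6) is $\nu U^2$. Therefore
$$
\nu U^2=\operatorname{tr}(NQ^\star)\le\nu\operatorname{tr}(OQ^\star)\le\nu U^2 .
$$
Choose $E$ of full column rank. The positive semidefinite matrix $E^\top(\nu O-N)E$ has trace zero, so it vanishes. Hence $\rho=\nu E^\top OE\succ0$ and $\operatorname{tr}\rho=\nu U^2$, which gives (b). Multiplying $E$ on the right by an orthogonal matrix gives (a). Finally, by (7), $AHC(Q^\star)H^\top$ has the same nonzero eigenvalues as $E^\top KE(I+G)^{-1}=(I+G)\rho$. $\square$

If $B=B_0$, the lower bounds of Section 2 follow from $R\ge B_0$. We therefore assume $B>B_0$ whenever we use Lemma A.2.

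### A.2 Proof of Theorem 2.1

Let $Q=Q^\star$, $C=C(Q)$, and let $M$ be arbitrary. The estimator $Cy$ of $\delta$ has bias $-(I+QJ)^{-1}\delta$ and covariance $CJC$. If $\delta$ is feasible, then $\delta\delta^\top\in\mathcal Q$. So (6) and (7) give
$$
\mathbb E\|Cy-\delta\|_K^2=\delta^\top N\delta+\operatorname{tr}(\rho G)\le\operatorname{tr}\rho+\operatorname{tr}(\rho G)=B-B_0 .\tag{8}
$$
By Lemma A.1(a), $\widehat\theta_{Q^\star}$ has worst-case risk at most $B$.

Now let $M=1$. Take $\vartheta\sim\mathcal N(0,tI)$ and, independently, $\delta=Ez$ with $z$ uniform on $\{-1,1\}^r$. This is feasible by Lemma A.2. The average risk of an affine estimator depends only on the first two moments of the prior, so it is unchanged if instead $z\sim\mathcal N(0,I)$. It is therefore at least the Gaussian Bayes risk $\operatorname{tr}(A(F+I/t)^{-1})+\Phi(Q^\star)$, which tends to $B$ as $t\to\infty$. $\square$

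### A.3 Proof of Theorem 2.2

Take $E$ from Lemma A.2 and put $\delta=Ez$, with independent $z_k\in[-1,1]$. Every such $\delta$ is feasible because $\rho$ is diagonal. We choose the laws as follows.

- If $G_{kk}>0$, let $\sqrt{G_{kk}}\,z_k$ have the least favorable law for $\tau=\sqrt{G_{kk}}$, and put $m_k=r_N(\sqrt{G_{kk}})/G_{kk}$.
- If $G_{kk}=0$, let $z_k$ be a uniform sign, and put $m_k=1$.

In both cases $m_k$ is the Bayes risk for estimating $z_k$ from one $\mathcal N(G_{kk}z_k,G_{kk})$ observation. By the definition of $\mu^*$,
$$
1/m_k\le\mu^*(1+G_{kk}).\tag{9}
$$

The likelihood of $z$ given $y$ is proportional to $\exp(z^\top E^\top y-z^\top Gz/2)$. As a function of $z_k$ alone, it is proportional to $\exp(z_ku_k-G_{kk}z_k^2/2)$, where
$$
u_k=(E^\top y)_k-\sum_{l\ne k}G_{kl}z_l,\qquad u_k\mid z\sim\mathcal N(G_{kk}z_k,G_{kk}).
$$
Since the prior is a product, $\mathbb E[z_k\mid y,z_{-k}]=\mathbb E[z_k\mid u_k]$. Define
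$$
\psi_k=\frac{z_k-\mathbb E[z_k\mid y,z_{-k}]}{m_k}.
$$
Then $\mathbb E\psi_k^2=1/m_k$ and $\mathbb E[\psi_kz_k]=1$. Moreover, $\psi_k$ is orthogonal to every square-integrable function of $(y,z_{-k})$. So the error $e=z-\mathbb E[z\mid y]$ satisfies $\mathbb E[e\psi^\top]=I$.

We apply Cauchy–Schwarz, as in the general scheme of Weinstein and Weiss (1988). With $\Phi=\Phi(Q^\star)$, identity (7) gives
$$
\Phi^2=\big(\mathbb E[\psi^\top\rho(I+G)e]\big)^2\le\mathbb E\|\psi\|_\rho^2\ \mathbb E\|(I+G)e\|_\rho^2=\mathbb E\|\psi\|_\rho^2\ \mathbb E\|Ee\|_K^2 .
$$
Because $\rho$ is diagonal, (9) yields
$$
\mathbb E\|\psi\|_\rho^2=\sum_k\frac{\rho_k}{m_k}\le\mu^*\sum_k\rho_k(1+G_{kk})=\mu^*\Phi .
$$
Hence $\mathbb E\|Ee\|_K^2\ge\Phi/\mu^*$, and Lemma A.1(b) completes the proof. $\square$

### A.4 Proof of Theorem 2.3

We first prove a weighted van Trees inequality, in the spirit of Gill and Levit (1995). It holds for all the GLMs of Section 3 and for any factorization $Q=EE^\top$.

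**Lemma A.3.** *Let $z,a\in\mathbb R^r$ and $P\in\mathbb R^{r\times r}$ be jointly distributed, with $z$ bounded, $a$ and $P$ square integrable, and $Ez$ feasible almost surely. Suppose that*
$$
\mathbb E[af(z)]=\mathbb E[P^\top\nabla f(z)]\qquad\text{for all }f\in C^1(\mathbb R^r).\tag{10}
$$
*Then*
$$
R\ge B_0+2\,\mathbb E\operatorname{tr}(\rho(I+G)P)-\mathbb E\|a\|_\rho^2-\mathbb E\operatorname{tr}(GP\rho P^\top).\tag{11}
$$
*The right side equals $B_0+\Phi(Q)-\Delta_1-\Delta_2-\Delta_3$, where*
$$
\Delta_1=\operatorname{tr}\rho-\mathbb E\|z\|_\rho^2,\qquad\Delta_2=\mathbb E\|z-a\|_\rho^2,\qquad\Delta_3=\mathbb E\operatorname{tr}\big(G(I-P)\rho(I-P)^\top\big).
$$

*Proof.* Independently of $(z,a,P)$, let $\vartheta$ have independent coordinates with density $t^{-1}\cos^2(\pi x/2t)$ on $[-t,t]$. The negative gradient $b$ of its log-density satisfies
$$
\mathbb E[bf(\vartheta)]=\mathbb E\nabla f(\vartheta),\qquad\mathbb Eb=0,\qquad\mathbb Ebb^\top=\pi^2t^{-2}I .
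$$
Generate the data from $\delta=Ez$ and $\theta_T=\vartheta-HEz$.

Let $\zeta$ and $\xi$ be the gradients of the log-likelihood in $\vartheta$ and $z$. Given $(\vartheta,z,a,P)$, they have mean zero. The Fisher information of domain $m$ is at most $F_m$, so by (4) their joint conditional covariance is at most $\operatorname{diag}(F,G)$.

Let $\widehat\theta$ be the posterior mean of $\theta_T$, which is bounded, and put $e=\widehat\theta-\theta_T$. The function $\mathbb E[e\mid\vartheta,z]$ is smooth. Its Jacobians in $\vartheta$ and $z$ are
$$
\mathbb E[e\zeta^\top\mid\vartheta,z]-I\qquad\text{and}\qquad\mathbb E[e\xi^\top\mid\vartheta,z]+HE .
$$
Applying the two integration-by-parts identities to this function gives
$$
\mathbb E[e(\zeta-b)^\top]=I,\qquad\mathbb E[e(a-P^\top\xi)^\top]=HE\,\mathbb EP=L(I+G)\,\mathbb EP .
$$
Put $\psi=F^{-1}(\zeta-b)+L(a-P^\top\xi)$. Then
$$
\mathbb E[\psi^\top Ae]=B_0+\mathbb E\operatorname{tr}(\rho(I+G)P),
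$$
and
$$
\begin{aligned}
\mathbb E\|\psi\|_A^2&=\mathbb E\|F^{-1}\zeta-LP^\top\xi\|_A^2+\mathbb E\|La-F^{-1}b\|_A^2\\
&\le B_0+\mathbb E\operatorname{tr}(GP\rho P^\top)+\mathbb E\|a\|_\rho^2+\pi^2t^{-2}\operatorname{tr}(AF^{-2}).
\end{aligned}
$$
Now $R\ge\mathbb E\|e\|_A^2\ge2\mathbb E[\psi^\top Ae]-\mathbb E\|\psi\|_A^2$. Letting $t\to\infty$ proves (11).

By (10), $\mathbb E[a^\top\rho z]=\mathbb E\operatorname{tr}(\rho P)$. The last assertion follows by expanding $\Delta_2$ and $\Delta_3$ and using (7). $\square$

We now prove the theorem. Take $E$ from Lemma A.2. Multiplying $A$ by a positive constant, we may assume $\operatorname{tr}\rho=1$. Let $h=\max_k\rho_k$. Lemma A.2(c) gives $h\le\beta$ and $I+G\preceq\beta\rho^{-1}$.

**Step 1: the prior.** Put $\bar\rho=\operatorname{diag}(\rho,h,h)$ and $\bar G=\operatorname{diag}(G,0,0)$. Since $h\le\beta$,
$$
I+\bar G\preceq\beta\bar\rho^{-1}.\tag{12}
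$$
Let $g\sim\mathcal N(0,I_{r+2})$, and define
$$
q_j=g^\top\bar\rho^{\,j}g,\qquad t_j=\mathbb Eq_j=\operatorname{tr}\bar\rho^{\,j}.
$$
Thus $t_1=1+2h$ and $t_2\ge3h^2$. Let $\bar z=g/\sqrt{q_1}$, and let $z$ consist of its first $r$ coordinates. Then $\|z\|_\rho\le\|\bar z\|_{\bar\rho}=1$, so $Ez$ is feasible.

**Step 2: the identity (10).** For a vector field $w(g)$, write $\partial^*w=g^\top w-\operatorname{div}w$. Gaussian integration by parts reads
$$
\mathbb E[f\,\partial^*w]=\mathbb E[w^\top\nabla f].\tag{13}
$$
In each use below, $fw$ is a finite sum of fields that are $C^1$ away from the origin and positively homogeneous of degree at least one. So $fw$ is locally Lipschitz with derivatives of polynomial growth, and (13) is valid.

Set
$$
n=\bar\rho g,\qquad v=\bar\rho^{\,2}g/q_3,\qquad\bar P=I-vn^\top .
$$
Then $n^\top v=1$ and $n^\top\bar P=0$. Also $v^\top\nabla q_j=2q_{j+2}/q_3$, and
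$$
\omega:=\partial^*v=\frac{q_2-t_2}{q_3}+\frac{2q_5}{q_3^2}.\tag{14}
$$
Let $\eta$ be the vector with coordinates $\eta_k=\partial^*(n_kv)$, so that $\eta=\omega n-\bar\rho v$.

Let $w_k$ be the $k$-th column of $\sqrt{q_1}\,\bar P$, and let $\bar a_k=\partial^*w_k$. Since $\nabla q_1=2n$ is orthogonal to the columns of $\bar P$,
$$
\bar a=\sqrt{q_1}\,(g-\eta).
$$
The Jacobian of $g\mapsto\bar z$ is $q_1^{-1/2}(I-gn^\top/q_1)$, and it maps $w_k$ to the $k$-th column of $\bar P$. Let $a$ consist of the first $r$ coordinates of $\bar a$, and let $P$ be the leading $r\times r$ block of $\bar P$. Then (13) gives (10). The matrix $\bar P$ is bounded and $\|\bar a\|$ is at most a constant times $1+\|g\|^2$, so Lemma A.3 applies.

**Step 3: the term $\Delta_1$.** We have $\Delta_1=2h\,\mathbb E[g_{r+1}^2/q_1]$. Let $q_1'$ be $q_1$ with $g_k$ and $g_{r+1}$ exchanged. Then $q_1'-q_1=(h-\bar\rho_k)(g_k^2-g_{r+1}^2)$, and symmetry gives
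$$
\mathbb E\frac{g_k^2-g_{r+1}^2}{q_1}=\frac12\,\mathbb E\frac{(h-\bar\rho_k)(g_k^2-g_{r+1}^2)^2}{q_1q_1'}\ge0 .
$$
Therefore $1=\sum_k\bar\rho_k\mathbb E[g_k^2/q_1]\ge t_1\mathbb E[g_{r+1}^2/q_1]$, and
$$
\Delta_1\le2h.\tag{15}
$$

**Step 4: the term $\Delta_2$.** Since $\bar z-\bar a=(1-q_1)\bar z+\sqrt{q_1}\,\eta$,
$$
\Delta_2\le\mathbb E\|\bar z-\bar a\|_{\bar\rho}^2=\mathbb E(1-q_1)^2+2\,\mathbb E[(1-q_1)n^\top\eta]+\mathbb E[q_1\|\eta\|_{\bar\rho}^2].
$$
The first expectation on the right is $4h^2+2t_2$. For the second, (13) gives
$$
\mathbb E[(1-q_1)n^\top\eta]=\sum_k\mathbb E\big[n_kv^\top\nabla\big((1-q_1)n_k\big)\big]=-2t_2+\mathbb E\frac{(1-q_1)q_4}{q_3}.
$$
For the third, (14) gives
$$
\|\eta\|_{\bar\rho}^2=\omega^2q_3-\frac{2\omega q_5}{q_3}+\frac{q_7}{q_3^2}=(q_2-t_2)\omega+\frac{q_7}{q_3^2},
$$
and (13) gives
$$
\mathbb E[q_1(q_2-t_2)\omega]=\mathbb E\Big[2(q_2-t_2)+\frac{2q_1q_4}{q_3}\Big]=2\,\mathbb E\frac{q_1q_4}{q_3}.
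$$
Adding the three terms,
$$
\Delta_2\le4h^2-2t_2+2\,\mathbb E\frac{q_4}{q_3}+\mathbb E\frac{q_1q_7}{q_3^2}.
$$

It remains to bound the last expectation. At least three diagonal entries of $\bar\rho$ equal $h$. So $q_3/h^3$ is at least a $\chi_3^2$ variable, and $\mathbb E[1/q_3]\le h^{-3}$. As functions of the independent variables $g_k^2$, the quantity $q_1$ is increasing and $1/q_3$ is decreasing. Using $q_7\le h^4q_3$ and Harris's correlation inequality,
$$
\mathbb E\frac{q_1q_7}{q_3^2}\le h^4\,\mathbb Eq_1\ \mathbb E\frac1{q_3}\le h(1+2h).
$$
Since $t_2\ge3h^2$, we conclude that
$$
\Delta_2\le h+2\,\mathbb E[q_4/q_3].\tag{16}
$$

**Step 5: the term $\Delta_3$.** The matrix $I-P$ is the leading block of $vn^\top$. Hence, by (12),
$$
\operatorname{tr}\big(G(I-P)\rho(I-P)^\top\big)\le\|n\|_{\bar\rho}^2\ v^\top\bar Gv\le q_3\,v^\top(\beta\bar\rho^{-1}-I)v=\beta-\frac{q_4}{q_3}.\tag{17}
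$$

Combining (15)–(17) with $q_4\le hq_3$ gives
$$
\Delta_1+\Delta_2+\Delta_3\le\beta+4h\le5\beta .
$$
The theorem follows from Lemma A.3. $\square$

### A.5 Proof of Proposition 2.1

Take $\mathbf W=A=O=I_d$, $\sigma_T=1$ and $F_S=\operatorname{diag}(\lambda,0,\dots,0)$. Put $j=\lambda/(1+\lambda)$ and $U=\tau/\sqrt j$. Then $H=J=\operatorname{diag}(j,0,\dots,0)$ and $B_0=d-j$.

The reduced problem is to estimate $x=\sqrt j\,\delta_1\in[-\tau,\tau]$ from $y_1/\sqrt j\sim\mathcal N(x,1)$, with loss $j(\widehat x-x)^2$. Lemma A.1 and (3) give
$$
R-B_0=j\,r_N(\tau),\qquad B-B_0=\beta=j\,r_L(\tau).
$$
Choosing $\tau$ with $r_L(\tau)/r_N(\tau)$ close to $\mu^*$ proves the first two claims. For $d=1$ and $\lambda\to\infty$ we have $B_0\to0$, so $B/R\to r_L(\tau)/r_N(\tau)$. Together with Theorem 2.2, this proves the last claim. $\square$

### A.6 Proofs of Corollaries 2.1 and 2.2

For Corollary 2.1, pass to the generalized eigenbasis, in which $A=O=I$, $F_T=I/\sigma_T^2$ and $F_S=\operatorname{diag}(\lambda_i)/\sigma_S^2$. Problem (2) is concave and invariant under conjugating $Q$ by diagonal sign matrices. Averaging over these matrices gives a diagonal maximizer, and by monotonicity we may take its trace to be $U^2$. Thus $Q^\star=U^2\operatorname{diag}(\alpha_i^\star)$ is optimal and $\Sigma(Q^\star)=\operatorname{diag}(b_i)$. Hence $B=\sum_ib_i$ and $\beta\le\max_ib_i$, and Theorems 2.1–2.3 apply.

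For Corollary 2.2, take $F_S=F_T=2\Omega^{-1}$ and $A=4K$. Then $H=I/2$, $H^\top AH=K$ and $J=\Omega^{-1}$, so the reduced problem is the stated one. Lemma A.1(a) gives $R_N\ge R-B_0$, and (8) gives $R_L\le B-B_0$. Since $C(Q)\preceq J^{-1}$, we have $\beta\le\lambda_{\max}(K\Omega)$. Theorems 2.2 and 2.3 now give both inequalities.

For a compact ellipsoid in $\ell_2$, the linear minimax solution of Pinsker (1980) has finitely many nonzero weights. So $R_L$ equals the linear minimax risk of a finite coordinate section. The minimax risk of the ellipsoid is at least that of the section, and the finite-dimensional result applies. $\square$

### A.7 Proof of Proposition 2.2

Take $\mathbf W=A=I$, $\sigma_T=U=1$ and $O^{-1}=\mathbf 1\mathbf 1^\top+I/2$. Let $F_S$ be diagonal, with distinct positive entries and $\operatorname{tr}F_S^{-1}\le1/2$. The generalized eigenbasis is then the standard basis.

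The difference $\delta=\mathbf 1$ is feasible. At this difference, the interpolator with source weights $t_i$ has risk at least $\sum_i\big(t_i^2+(1-t_i)^2\big)\ge d/2$.

Let $\Pi=\mathbf 1\mathbf 1^\top/d$, and let $\widehat\theta_S,\widehat\theta_T$ be the least squares estimates. Every feasible $\delta$ satisfies $\|(I-\Pi)\delta\|^2\le1/2$. So the linear estimator $\Pi\widehat\theta_T+(I-\Pi)\widehat\theta_S$ has risk at most $1+1/2+1/2$. Theorem 2.1 gives $B\le2$. $\square$

### A.8 Proof of Theorem 3.1

The Gaussian upper bound was proved in Section A.2.

*Part 1.* The proof in Section A.4 uses the distribution of the data only through Lemma A.3, so it applies to GLMs. If $B=B_0$, use (11) with $z=a=0$ and $P=0$.

For the other two parts we use the following consequence of Lemma A.3. Suppose $z$ has a compactly supported Lipschitz density, $Ez$ is feasible, and the negative gradient $w$ of the log-density satisfies $\mathbb Eww^\top\preceq\Gamma I$ with $\Gamma\ge1$. Then (10) holds with $a=w/\Gamma$ and $P=I/\Gamma$, and (11) gives
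$$
R\ge B_0+\frac{2\Phi(Q)}\Gamma-\frac{\Gamma\operatorname{tr}\rho+\operatorname{tr}(\rho G)}{\Gamma^2}\ge B_0+\frac{\Phi(Q)}\Gamma\ge\frac{\operatorname{tr}(A\Sigma(Q))}{\Gamma}.\tag{18}
$$

*Part 2.* Take $E=\operatorname{diag}(E_1,\dots,E_M)$, where $E_mE_m^\top=Q_m$ and $E_m^\top O_mE_m$ is diagonal. Then $Ez$ is feasible for all $z\in[-1,1]^r$. Independent coordinates with density $\cos^2(\pi x/2)$ on $[-1,1]$ give $\Gamma=\pi^2$. Apply (18) and (5).

*Part 3.* Let $Q^\star=EE^\top$ and $p(x)=\max_m\|(Ex)_m\|_{O_m}/U_m$. Each of these $M$ seminorms has the form $\|T_mx\|$ with $T_m$ of Frobenius norm at most one. It is therefore 1-Lipschitz, with mean at most one under $g\sim\mathcal N(0,I_r)$. For $c=2+\sqrt{2\log(M/\varepsilon)}$, Gaussian concentration and a union bound give $\Pr(p(g)\ge c-1)\le\varepsilon$.

Let $\chi=\min\{1,(c-p)_+\}$ and $Z=\mathbb E\chi(g)^2\ge1-\varepsilon$. Let $x$ have density $\chi^2/Z$ relative to the standard Gaussian law, and put $z=x/c$. Then $Ez$ is feasible. For any unit vector $u$,
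$$
\mathbb E(u^\top w)^2=\frac{c^2}{Z}\,\mathbb E\big(\chi(g)\,u^\top g-2u^\top\nabla\chi(g)\big)^2\le\frac{c^2(1+2\sqrt\varepsilon)^2}{1-\varepsilon},
$$
because $\|\nabla\chi\|\le1$ and $\nabla\chi=0$ on $\{p<c-1\}$. Apply (18) and optimize over $\varepsilon$. The choice $\varepsilon=1/\log M$ gives the asymptotic form of $\Gamma_M$. $\square$

### A.9 Proof of Proposition 3.1

Fix $\varepsilon\in(0,1/3)$ and let $d=\lceil\log^2M\rceil$. We claim that for large $M$ there are unit vectors $u_1,\dots,u_M\in\mathbb R^d$ such that
$$
\max_m|u_m^\top x|\ge t\|x\|\quad\text{for all }x,\qquad t^2=\frac{2(1-3\varepsilon)\log M}{d}.\tag{19}
$$
Draw independent standard Gaussian vectors $g_m$. For a fixed unit vector $x$ and large $M$,
$$
\Pr\Big(\max_m|g_m^\top x|<\sqrt{2(1-\varepsilon)\log M}\Big)\le\exp(-M^{\varepsilon/2}).
$$
The unit sphere has a $1/d$-net with at most $(3d)^d$ points. With probability tending to one, this event occurs at no point of the net, and $\max_m\|g_m\|^2\le(1+\varepsilon)d$. Passing from the net to the sphere changes the maximum by at most $\sqrt{(1+\varepsilon)/d}$. Normalizing the $g_m$ proves (19).

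Take $\mathbf X_T=A=O_m=I$, $U_m=1$ and $\sigma_T^2=1/\varepsilon$. Source $m$ consists of one observation $Y_m\sim\mathcal N(u_m^\top\theta_m,\sigma^2)$.

*Lower bound on $B$.* Let $E$ stack the blocks $u_mu_m^\top$, so that $EE^\top\in\mathcal Q$. With $F_+=\sum_{m=1}^MF_m$ we have $HE=F^{-1}F_+$ and $E^\top JE=F_+-F_+F^{-1}F_+$. Hence $\Sigma(EE^\top)$ equals the single-source matrix (1) with $F_S=F_+$ and $Q=I$. Since $(I+F_+)^{-1}F_+\preceq I$, we obtain $B\ge d/(1+\varepsilon)$ for every $\sigma>0$.

*Upper bound on $R$.* Consider the convex set
$$
\mathcal S=\{\theta:\max_m|Y_m-u_m^\top\theta|\le1+\varepsilon\}.
$$
By (19), its diameter is at most $2(1+\varepsilon)/t$. If it is nonempty, estimate $\theta_T$ by the center of its smallest enclosing ball. That center lies in $\mathcal S$, and by Jung's theorem the radius is at most $\sqrt2(1+\varepsilon)/t$. If $\mathcal S$ is empty, use the target least squares estimate.

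Let $\kappa$ be the largest absolute value of the source noise variables. If $\kappa\le\varepsilon$, then $\theta_T\in\mathcal S$ and the squared error is at most $2(1+\varepsilon)^2/t^2$. If $\kappa>\varepsilon$, the error is at most $(2+\varepsilon+\kappa)/t$ or equals the target least squares error. The contribution of this second event to the risk tends to zero as $\sigma\to0$, uniformly in the parameters. So for small $\sigma$,
$$
R\le\frac{(1+\varepsilon)^3d}{(1-3\varepsilon)\log M},\qquad\text{and hence}\qquad\frac BR\ge\frac{1-3\varepsilon}{(1+\varepsilon)^4}\log M .
$$
Since $\varepsilon$ was arbitrary, the proof is complete. $\square$
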